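# Outliers and Dependence in Functional k-NN Regression: A Consistency Criterion and Exact Breakdown Exponents for Gaussian Curves with Polynomial Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the k-nearest neighbours kernel estimate with a bounded monotone score for stationary α-mixing data in a separable semi-metric space without distance ties. The model is of continuity type, and consistency means convergence in probability at an independent query. For mixing rates at least as fast as $t^{-b}$, $b>1$, we give a necessary and sufficient condition for consistency when $M_n$ responses are corrupted. Dependence and outliers enter this condition through one function of the marginal law.

For Gaussian curves in a Hilbert space with eigenvalues asymptotic to $cj^{-a}$, we compute the critical exponent of this function, which gives the sharp relation between $k$ and the mixing rate. Where the estimate is consistent for all clean sequences with that rate, we also find its exact breakdown exponents. For Brownian motion in $L^2[0,1]$, it passes from consistency to complete breakdown at $k(n/k)^{0.976\ldots}$ corrupted responses, and at $k(n/k)^{0.720\ldots}$ corrupted pairs. Finally, an estimate based on prototypes chosen independently of the data cannot be broken down completely by any fixed fraction of outliers below one half.

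## 1 Introduction

This paper concerns the functional k-nearest neighbours (k-NN) kernel estimate for time series. Müller and Dippon [18] proved its almost complete convergence at a fixed point for $k\sim n^\gamma$. They assume mixing coefficients of order $t^{-b}$ with $b>3/(2\gamma)-1$, and a condition on joint small ball probabilities. They also point out that the estimate is sensitive to outliers, and propose a local M-estimate as the remedy. Two questions remain. How much dependence can the estimate bear, and how many outliers does the robust version resist?

At one fixed point, a number of outliers of order $k$ always suffices to spoil the prediction. What matters to a forecaster is how many are needed to spoil a positive share of all predictions. In $\mathbb R^p$ the answer is of order $n$, since by Stone's cone argument [20] no observation serves many queries. In high dimension, a few observations, called hubs [19], can be neighbours of a large share of the queries.

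We show that hubs decide both questions. We work with a bounded monotone score, a positive non-increasing kernel, a continuity-type model and a marginal law without distance ties. Theorem 3.2 gives a necessary and sufficient condition for consistency, with no assumption on joint small ball probabilities. One consequence is that the estimate tolerates all sequences with mixing rate $t^{-b}$, $b>1$, exactly when it tolerates $nk^{-b}$ corrupted responses in independent data.

We then treat Gaussian curves in a Hilbert space with eigenvalues asymptotic to $cj^{-a}$, together with some equivalent laws such as those of Brownian motion with a bounded drift. Theorems 3.3–3.5 give the critical exponents in closed form. For these laws a bounded score does not produce a positive breakdown point: a vanishing fraction of outliers drives almost all predictions to infinity.

Our mode of convergence, in probability at a random query, is weaker than that of [18]. The negative results are correspondingly stronger, while the positive results do not imply those of [18]. We do not study rates of convergence.

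For independent functional data, the k-NN kernel estimate was analysed by Burba et al. [4], and Cérou and Guyader [5] showed that k-NN rules can fail in infinite dimension for discontinuous regression functions. Sufficient conditions under dependence are given by Lian [15] and, for the neighbour radii, by Gao et al. [12]. Robust local estimates are studied by Boente and Fraiman [3] for mixing vectors, by Azzedine et al. [1] for curves, and by Lovas and Tukora [16] through medians of means.

The closest work is that of Györfi et al. [13]. They use the selection density $f_u$ of Section 2 to study mean squared consistency for clean independent data, and they ask which laws of curves keep it bounded in $L^2$. Our Gaussian calculations use tools from lossy source coding [2, 8, 9, 17]. In that theory it is known that a matching codeword follows a tilted law rather than the codebook law [21].

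Section 2 introduces the estimate and the assumptions, and Section 3 states the results. Section 4 collects the auxiliary lemmas, and Section 5 contains the proofs. Section 6 gives examples and an estimate without hubs.

## 2 Method and Assumptions

Let $(E,d)$ be a separable semi-metric space, that is, $d$ is a metric except that it may vanish off the diagonal. Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with values in $E\times\mathbb R$, and let $\mu$ be the law of $X_1$. We observe the pairs with $1\le i\le n$.

For $x\in E$, order the sample by distance from $x$, breaking ties by index, and write $(X_{(i)},Y_{(i)})$ for the result. With $H_{n,k}:=d(x,X_{(k)})$ and $0/0:=0$, put

$$
W_i(x):=\frac{K\big(d(x,X_{(i)})/H_{n,k}\big)}{\sum_{j=1}^kK\big(d(x,X_{(j)})/H_{n,k}\big)},\qquad 1\le i\le k .
$$

The robust k-NN kernel estimate is

$$
\hat m_n(x):=\sup\{t:S_n(x,t)>0\},\qquad S_n(x,t):=\sum_{i=1}^kW_i(x)\,\psi(Y_{(i)}-t). \tag{1}
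$$

We use the following conditions.

**(F)** For every $x\in E$, the function $F_x(h):=\mu\{z:d(x,z)\le h\}$ is continuous and $F_x(0)=0$.

**(K)** The kernel $K:[0,1]\to(0,\infty)$ is non-increasing. The score $\psi$ is odd and non-decreasing, with $\sup\psi=1$.

The weights are then non-increasing in $i$ and lie between $1/(C_Kk)$ and $C_K/k$, where $C_K:=K(0)/K(1)$.

**(B)** $k=k_n\to\infty$ and $k/n\to0$.

**(M)** For some version of the conditional law, $\Psi(x,t):=\mathrm E[\psi(Y_1-t)\mid X_1=x]$ is positive for $t<m(x)$ and negative for $t>m(x)$. Moreover, $\Psi(\cdot,t)$ is continuous for every $t$ in an open interval $I$ that contains the range of $m$.

The choice $\psi=\operatorname{sign}$ gives the local median. If $|Y_1|\le A$ and $\psi(t)=t/(3A)$ for $|t|\le 3A$, then (1) is the ordinary k-NN kernel estimate, and (M) holds whenever the regression function is continuous.

Next we fix a rate function $r$ on $(0,\infty)$. Either $r\equiv0$, or $r>0$ and $t^br(t)$ is non-increasing for large $t$, for some $b>1$.

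**(A)** There is a constant $C$ such that for all $t\ge1$

$$
\alpha(t):=\sup|\mathrm P(A_1\cap A_2)-\mathrm P(A_1)\mathrm P(A_2)|\le Cr(t),
$$

where $A_1\in\sigma((X_i,Y_i),i\le0)$ and $A_2\in\sigma((X_i,Y_i),i\ge t)$.

This covers independent data, arithmetic mixing and geometric mixing. The last condition is needed only for the explicit exponents.

**(G)** $E$ is a Hilbert space with orthonormal basis $(e_j)$, and $d$ is the norm distance. Let $\mu_0$ be the law of $x_0+\sum_j\sqrt{\lambda_j}\,\zeta_je_j$, where the $\zeta_j$ are independent standard normal, $\lambda_j>0$, and $j^a\lambda_j$ has a finite positive limit for some $a>1$. We assume $d\mu=g\,d\mu_0$, where $g$ and $1/g$ belong to $L^p(\mu_0)$ for all $p<\infty$.

The Gaussian case is $g=1$. Condition (G) implies (F).

We model outliers by replacement, as in [10]. A *contamination by $M_n$ outliers*, $0\le M_n\le n$, is a random sample $(X_i',Y_i')_{i\le n}$ that differs from the original one on an index set $O$ of size at most $M_n$. It may depend on all the data. If $X_i'=X_i$ for all $i$, we speak of *response outliers*.

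The query $X_*$ has law $\mu$ and is independent of the data and the contamination. The estimate, computed from the contaminated sample,

- *withstands* $M_n$ outliers if $\hat m_n(X_*)-m(X_*)\to0$ in probability for every sequence of such contaminations;
- *breaks down completely* under $M_n$ outliers if $\hat m_n(X_*)\to\infty$ in probability for some such sequence.

It is *consistent* if it withstands $M_n=0$ outliers.

Finally we quantify hubs. For $0<u<1$ let $B_x^u:=\{z:F_x(d(x,z))\le u\}$. By (F), this is a closed ball of mass $u$ around $x$, with radius $R_u(x):=\sup\{h:F_x(h)\le u\}$. As in [13], put

$$
f_u(z):=\frac{\mu\{x:z\in B_x^u\}}{u},\qquad
\nu_u(T):=\int_Tf_u\,d\mu=\int\frac{\mu(T\cap B_x^u)}{u}\,\mu(dx).
$$

Thus $\nu_u$ is the law of a random neighbour of a random query. We call

$$
\Lambda_u(p):=\sup\{\nu_u(T):\mu(T)\le p\} \tag{2}
$$

the *hub function*. Since $f_u\le1/u$, we have $\Lambda_u(p)\le p/u$. By (F), a set can be cut in any proportion by a ball around a fixed point, so $\Lambda_u$ is subadditive. Whenever a sample is involved, we write $u=k/n$.

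## 3 Consistency Criterion and Breakdown Exponents

We first recall that there are no hubs in finite dimension.

**Theorem 3.1** (Devroye and Györfi, see [13, Section 2]). *Let $E=\mathbb R^p$ with the Euclidean distance and assume (F). Then $f_u$ is bounded by a constant that depends only on $p$.*

Our first result requires no restriction on the dimension.

**Theorem 3.2.** *Assume (F), (K) and (B), and fix $r$ and $(M_n)$. The following statements are equivalent.*

*(i) For every stationary sequence with marginal $\mu$ that satisfies (A) and (M), the estimate withstands $M_n$ response outliers.*

*(ii) For every $\delta>0$,*

$$
\Lambda_{k/n}\Big(r(\delta k)+\frac{M_n}{n}\Big)\longrightarrow0. \tag{3}
$$

Without outliers, the criterion reads

$$
\Lambda_{k/n}\big(r(\delta k)\big)\longrightarrow0\quad\text{for every }\delta>0. \tag{4}
$$

For $r(t)=t^{-b}$, subadditivity allows us to take $\delta=1$. Since $\Lambda_{k/n}(1/n)\le1/k$, condition (4) is then the same as (3) for independent data with $M_n=\lfloor nk^{-b}\rfloor$. This is the equivalence announced in the introduction.

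In $\mathbb R^p$, condition (3) holds as soon as $M_n=o(n)$. For curves the situation is different. Define

$$
\kappa:=\frac{4a^2\sin^2\!\big(\frac{\pi}{6a}\big)-1}{a^2-1},\qquad
\vartheta:=\left(\frac{a^3\sin(\pi/a)}{\pi(a^2-1)}\right)^{a/(a-1)}. \tag{5}
$$

**Theorem 3.3.** *Assume (G). Then $0<\vartheta\le1-\kappa<1$, and for every $\varepsilon>0$,*

$$
\Lambda_u(u^{\kappa+\varepsilon})\to0\quad\text{and}\quad\Lambda_u(u^{\kappa-\varepsilon})\to1\qquad\text{as }u\to0.
$$

So a fraction $u^{\kappa+o(1)}$ of the population supplies almost all neighbours. This determines the admissible dependence.

**Theorem 3.4.** *Assume (G), (K) and (B). Consider the class of all stationary sequences with marginal $\mu$ that satisfy (A) and (M).*

*(a) Let $r(t)=t^{-b}$ with $b>1$, and $k=n^{\gamma+o(1)}$ with $0<\gamma<1$. If $\gamma>\kappa/(b+\kappa)$, the estimate is consistent on the whole class. If $\gamma<\kappa/(b+\kappa)$, it is inconsistent for some member.*

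*(b) Let $r(t)=e^{-ct}$ with $c>0$. The estimate is consistent on the whole class if and only if $k/\log n\to\infty$.*

The members of this class need not be jointly Gaussian. The last theorem locates the breakdown.

**Theorem 3.5.** *Assume (G), (K), (B), (M), (A) and (4), and let $\varepsilon>0$.*

*(a) The estimate withstands $M_n$ response outliers if $M_n\le k(n/k)^{1-\kappa-\varepsilon}$. It breaks down completely under $M_n$ response outliers if $M_n\ge k(n/k)^{1-\kappa+\varepsilon}$.*

*(b) The estimate withstands $M_n$ arbitrary outliers if $M_n\le k(n/k)^{\vartheta-\varepsilon}$. It breaks down completely if $M_n\ge k(n/k)^{\vartheta+\varepsilon}$. In the latter case the outlying curves can be taken independent of the data, and i.i.d. from a finite-dimensional Gaussian law that depends on $n$.*

## 4 Technical Tools

Instead of coupling blocks at a fixed point, we treat all queries at once in $L^2(\mu)$. This relies on the following covariance inequality.

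**Lemma 4.1** (Dehling and Philipp [7]). *Let $V,V'$ be bounded random elements of a separable Hilbert space, and let $\alpha$ be the mixing coefficient between $\sigma(V)$ and $\sigma(V')$. Then*

$$
|\mathrm E\langle V,V'\rangle-\langle \mathrm EV,\mathrm EV'\rangle|\le15\,\alpha\,\|V\|_\infty\|V'\|_\infty .
$$

We abbreviate $B^{v}:=B^{v}_{X_*}$.

**Lemma 4.2.** *Assume (F), (B), (A) and (4). For every $\theta\in(0,1]$ and every measurable $\varphi:\mathbb R\to[-1,1]$,*

$$
\mathrm E\left|\frac1k\sum_{i=1}^n1_{B^{\theta u}}(X_i)\varphi(Y_i)-\frac1u\int_{B^{\theta u}}\mathrm E[\varphi(Y_1)\mid X_1=z]\,\mu(dz)\right|\to0 .
$$

*Proof.* Fix $\delta>0$ and let $T:=\{f_u>1/r(\delta k)\}$, which is empty if $r\equiv0$. By Markov's inequality $\mu(T)\le r(\delta k)$, so $\nu_u(T)\to0$ by (4). The parts of the sum and of the integral that come from $T$ contribute at most $2\nu_u(T)$.

For the remaining parts, define elements of $L^2(\mu)$ by $V_i(x):=1_{B_x^{\theta u}\setminus T}(X_i)\varphi(Y_i)$. Then

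$$
\|V_i\|^2\le uf_u(X_i)1_{\{X_i\notin T\}}.
$$

Put $c_t:=\mathrm E\langle V_0-\mathrm EV_0,V_t-\mathrm EV_t\rangle$. For all $t$ we have $|c_t|\le \mathrm E\|V_0\|^2\le u$. If $r>0$, $n$ is large and $t\ge\delta k$, then Lemma 4.1 gives

$$
|c_t|\le15Cu\,\frac{r(t)}{r(\delta k)}\le15Cu\Big(\frac{\delta k}{t}\Big)^b.
$$

If $r\equiv0$, then $c_t=0$ for $t\neq0$. In both cases $\sum_{t\in\mathbb Z}|c_t|\le C'u\delta k$ for large $n$, with $C'$ independent of $\delta$. Hence

$$
\mathrm E\Big\|\frac1k\sum_{i=1}^n(V_i-\mathrm EV_i)\Big\|^2\le\frac n{k^2}\,C'u\delta k=C'\delta .
$$

Let $n\to\infty$ and then $\delta\to0$. □

The next lemma passes from balls of fixed mass to the random bandwidth, in the spirit of Collomb [6].

**Lemma 4.3.** *Assume (F), (K) and (B), and consider a sequence of contaminations.*

*(a) If (M), (A) and (4) hold and*

$$
\#\{i\in O:X_i\in B^u\text{ or }X_i'\in B^u\}=o_P(k), \tag{6}
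$$

*then $\hat m_n(X_*)-m(X_*)\to0$ in probability.*

*(b) If all but $o_P(k)$ of the $k$ nearest neighbours of $X_*$ in the contaminated sample have response $n$, then $\hat m_n(X_*)\to\infty$ in probability.*

*Proof.* (a) Fix $t\in I$ and $\theta\in(0,1]$. By separability, $R_u(x)\to0$ for $\mu$-almost every $x$. Lemma 4.2 and the continuity of $\Psi(\cdot,t)$ therefore give

$$
\#\{i:X_i\in B^{\theta u}\}=\theta k+o_P(k),\qquad
\sum_{i:X_i\in B^{\theta u}}\big(\psi(Y_i-t)-\Psi(X_*,t)\big)=o_P(k).
$$

By (6), the same holds for the contaminated sample.

Let $P_j:=\sum_{i\le j}(\psi(Y'_{(i)}-t)-\Psi(X_*,t))$. The points in a ball around $X_*$ form an initial segment of the ordered sample, and $|P_{j+1}-P_j|\le2$. Taking $\theta=1/J,2/J,\dots,1$, we obtain $\max_{j\le k}|P_j|\le2k/J+o_P(k)$ for every $J$. So this maximum is $o_P(k)$. Summation by parts, with $W_{k+1}:=0$, yields

$$
|S_n(X_*,t)-\Psi(X_*,t)|=\Big|\sum_{j\le k}(W_j-W_{j+1})P_j\Big|\le\frac{C_K}{k}\max_{j\le k}|P_j|=o_P(1).
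$$

Every subsequence has a further subsequence along which this difference tends to zero almost surely for all rational $t\in I$. Along it, the sign condition in (M) and the monotonicity of $S_n(X_*,\cdot)$ force $\hat m_n(X_*)\to m(X_*)$.

(b) Choose $t_0$ with $\psi(t_0)>0$. Then $S_n(X_*,n-t_0)\ge\psi(t_0)-o_P(1)$. □

For the rest of this section assume (G). After a translation and a change of scale, $x_0=0$ and $j^a\lambda_j\to1$. We write $x_j:=\langle x,e_j\rangle$ and use three elementary facts.

First, by Hölder's inequality, for every $\varepsilon\in(0,1)$ and all Borel sets $T$,

$$
\mu(T)\le C_\varepsilon\mu_0(T)^{1-\varepsilon},\qquad\mu_0(T)\le C_\varepsilon\mu(T)^{1-\varepsilon}. \tag{7}
$$

Thus upper and lower bounds of the form $u^{s+o(1)}$ pass between $\mu$ and $\mu_0$. We say that a statement holds *for most $x$* if it holds on a set whose measure tends to one as $u\to0$, with $o(1)$ terms uniform on that set. By (7), either measure may be used here.

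Second, suppose that $\sup_j|c_j|\le C$ and $\sum_j|c_j|\le CN$. Since $\mathrm Ee^{s(\zeta_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$, Chernoff's bound gives

$$
\mathrm P\Big(\Big|\sum_jc_j(\zeta_j^2-1)\Big|>\varepsilon N\Big)\le2e^{-cN},\qquad c=c(\varepsilon,C)>0. \tag{8}
$$

Third, if $\Phi$ is continuous and $|\Phi(v)|\le C\log(1+v)$, then by dominated convergence

$$
\frac1N\sum_j\Phi(N^a\lambda_j)\to\int_0^\infty\Phi(t^{-a})\,dt\qquad(N\to\infty). \tag{9}
$$

With $c_a:=\pi/\sin(\pi/a)$, the limits we need are as follows.

| $\Phi(v)$ | $\log(1+v)$ | $\frac v{1+v}$ | $\frac v{(1+v)^2}$ | $\log(1+v+v^2)$ | $\min(1,v)$ | $\log^+v$ |
|---|---|---|---|---|---|---|
| limit | $c_a$ | $c_a/a$ | $c_a/a^2$ | $2c_a\cos\frac\pi{3a}$ | $\frac a{a-1}$ | $a$ |

The first four follow from $\int_0^\infty\log(1+\omega t^{-a})\,dt=c_a\omega^{1/a}$, valid for $\operatorname{Re}\omega>0$. One applies $\omega\,d/d\omega$ once and twice at $\omega=1$, and one adds the values at $\omega=e^{\pm i\pi/3}$.

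Define $D$, $N$ and $h_u$ by

$$
D:=\frac{(a+1)c_a}{2a^2},\qquad u=e^{-(a-1)DN},\qquad h_u^2:=2DN^{1-a}.
$$

Note that $h_{u^s}=s^{-(a-1)/2}h_u$. Put $v_j:=N^a\lambda_j$ and consider the probability measures

$$
Q_x(dz):=L(x)^{-1}\exp\big(-N^a\|x-z\|^2/2\big)\,\mu_0(dz).
$$

Completing the square shows that under $Q_x$ the coordinates are independent and normal, with means $v_jx_j/(1+v_j)$ and variances $\lambda_j/(1+v_j)$. It also shows that

$$
-\log L(x)=\frac12\sum_j\Big(\log(1+v_j)+\frac{v_j}{1+v_j}\,\frac{x_j^2}{\lambda_j}\Big).
$$

For Gaussian measures, the size of randomly centred small balls is known [9], and the tilting argument is standard [8]. We include a proof because we need the comparison (10).

**Lemma 4.4.** *For most $x$ we have $R_u(x)=(1+o(1))h_u$ and, simultaneously for all Borel sets $T$,*

$$
\mu_0(T\cap B_x^u)\le u^{1+o(1)}Q_x(T). \tag{10}
$$

*Proof.* By (8) and (9), $-\log L(x)=(aD+o(1))N$ for most $x$. For these $x$,

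$$
\frac{d\mu_0}{dQ_x}(z)=u^{1+o(1)}\exp\Big(DN\Big(\frac{\|x-z\|^2}{h_u^2}-1\Big)\Big). \tag{11}
$$

Fix $\varepsilon\in(0,1)$. By (11), the ball of radius $(1-\varepsilon)h_u$ around $x$ has $\mu_0$-mass at most $u^{1+c}$ for some $c>0$. By (7), $R_u(x)\ge(1-\varepsilon)h_u$ for small $u$.

Now draw $X$ from $\mu_0$ and then $Z$ from $Q_X$. The coordinates of $N^{a/2}(X-Z)$ are independent centred normal variables with variances $v_j/(1+v_j)^2+v_j/(1+v_j)$. By (8) and (9),

$$
N^a\|X-Z\|^2/2=(D+o_P(1))N .
$$

So for most $x$, the measure $Q_x$ gives mass at least $1/2$ to a shell $\|x-z\|=(1+o(1))h_u$. By (11) and (7), this shell has $\mu$-mass at least $u^{1+o(1)}$.

Apply this with $u^{1-\delta}$ in place of $u$, where $\delta>0$ satisfies $(1-\delta)^{-(a-1)/2}<1+\varepsilon$. We get $F_x((1+\varepsilon)h_u)>u$, and hence $R_u(x)\le(1+\varepsilon)h_u$, for most $x$. This proves the first claim. Inequality (10) then follows from (11). □

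The last lemma adapts the converse and the direct part of Gaussian rate-distortion theory, see [2, 17].

**Lemma 4.5.** *Let $\varepsilon>0$.*

*(a) There are sets $G_u$ with $\mu(G_u)\to1$ such that, for small $u$,*

$$
\sup_{z\in E}\mu\{x\in G_u:z\in B_x^u\}\le u^{\vartheta-\varepsilon}.
$$

*(b) There are $\delta>0$ and finite-dimensional Gaussian laws $\sigma_u$ such that $\sigma_u\big(B_x^{u^{1+\delta}}\big)\ge u^{\vartheta+\varepsilon}$ for most $x$.*

*Proof.* Define $q$ by $\frac a{a-1}q^{1-a}=h_u^2$, and put $w:=q^{-a}$. Then

$$
\frac{aq/2}{\log(1/u)}=\Big(\frac a{2D(a-1)}\Big)^{a/(a-1)}=\vartheta .
$$

Hence (9), with $q$ in place of $N$, gives

$$
\sum_j\min(\lambda_j,w)=(1+o(1))h_u^2,\qquad\prod_{\lambda_j>w}(w/\lambda_j)^{1/2}=u^{\vartheta+o(1)}. \tag{12}
$$

(a) Let $\chi(x):=\sum_jx_j^2/\max(\lambda_j,w)$. By (8), (12) and Lemma 4.4, there are sets $G_u$ with $\mu(G_u)\to1$ on which $\chi(x)-R_u(x)^2/w=o(q)$ uniformly. Therefore

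$$
\mu_0\{x\in G_u:z\in B_x^u\}\le e^{o(q)}\int\exp\Big(\frac{\chi(x)}2-\frac{\|x-z\|^2}{2w}\Big)\mu_0(dx).
$$

A coordinate with $\lambda_j>w$ contributes the factor $(w/\lambda_j)^{1/2}$ to the integral. A coordinate with $\lambda_j\le w$ contributes $\exp\big(z_j^2(\lambda_j-w)/(2w^2)\big)\le1$. By Fatou's lemma and (12), the right-hand side is at most $u^{\vartheta+o(1)}$, uniformly in $z$. Now use (7).

(b) Let $Z$ and $U$ be independent centred Gaussian elements with independent coordinates, of variances $(\lambda_j-w)_+$ and $\min(\lambda_j,w)$ respectively. The law $\sigma$ of $Z$ is finite-dimensional, and $X:=Z+U$ has law $\mu_0$. The pair $(X,Z)$ has density $e^{\iota}$ with respect to $\mu_0\otimes\sigma$, where

$$
\iota(x,z)=\frac12\sum_{\lambda_j>w}\Big(\log\frac{\lambda_j}w+\frac{x_j^2}{\lambda_j}-\frac{(x_j-z_j)^2}w\Big).
$$

By (8) and (12),

$$
\|X-Z\|=(1+o_P(1))h_u,\qquad \iota(X,Z)=(\vartheta+o_P(1))\log(1/u).
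$$

The conditional law of $Z$ given $X=x$ is $e^{\iota(x,z)}\sigma(dz)$. It follows that for most $x$ a ball of radius $(1+o(1))h_u$ around $x$ has $\sigma$-mass at least $u^{\vartheta+o(1)}$.

Let $\sigma_u$ be this law constructed for $u^{1+2\delta}$ in place of $u$, where $2\delta\vartheta<\varepsilon$. By Lemma 4.4, a ball of radius $(1+o(1))h_{u^{1+2\delta}}$ around $x$ lies inside $B_x^{u^{1+\delta}}$ for most $x$. The claim follows. □

## 5 Proofs

### Proof of Theorem 3.2

By monotonicity and subadditivity, (ii) holds if and only if both (4) holds and $\Lambda_u(M_n/n)\to0$.

**Sufficiency.** By Lemma 4.3(a), it is enough to check (6) for response outliers. We may assume $M_n\ge1$. For an integer $J$, let $T:=\{f_u>n/(JM_n)\}$, so that $\mu(T)\le JM_n/n$. Since the query is independent of the contamination,

$$
\frac1k\,\mathrm E\,\#\{i\in O:X_i\in B^u\}=\frac1n\,\mathrm E\sum_{i\in O}f_u(X_i)\le\frac1J+\nu_u(T)\le\frac1J+J\Lambda_u\Big(\frac{M_n}n\Big).
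$$

Let $n\to\infty$ and then $J\to\infty$.

**Necessity.** In both constructions below, $Y_i$ is independent of $X_i$ and uniform on $[-A,A]$, where $\psi(A/2)>0$. Then $\Psi(x,t)=\Psi(t)$ is continuous, odd and non-increasing, and it is negative for $t>0$. So (M) holds with $m=0$.

*Case 1: $\Lambda_u(M_n/n)$ does not tend to zero.* Take independent data. By subadditivity, along a subsequence there are sets $T=T_n$ with $\mu(T)\le M_n/(2n)$ and $\nu_u(T)\ge c>0$. Since $\nu_u(T)\le\mu(T)/u$, we have $M_n\ge2ck\to\infty$. Thus, with probability tending to one, at most $M_n$ of the $X_i$ lie in $T$. On this event add $1$ to their responses. Otherwise change nothing.

Let $\theta:=1-c/2$, and let $n_\theta$ be the number of sample points in $B^{\theta u}$. The expected number of sample points in $T\cap B^{\theta u}$ is at least $ck/2$. All but at most $(n_\theta-k)_+$ of them are among the $k$ nearest neighbours. By Lemma 4.2 with $r\equiv0$, we have $\mathrm E(n_\theta-k)_+=o(k)$.

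The expected total weight of the neighbours in $T$ is therefore at least $c/(2C_K)-o(1)$. For $0<t\le1/2$ this gives

$$
\mathrm E\,S_n(X_*,t)\ge\Psi(t)+\frac c{2C_K}\Psi(-1/2)-o(1).
$$

For small fixed $t$ the right-hand side has a positive limit. Since $S_n\le1$, the probability of $\hat m_n(X_*)\ge t$ does not tend to zero. Hence (i) fails.

*Case 2: (4) fails for some $\delta$.* We may assume $\delta\le1$. We construct one clean sequence that repeats its value for a long time when it visits a hub. Long sojourns in rare states are a classical source of examples with a prescribed mixing rate, see [11].

*The hubs.* There are $c\in(0,1/3)$, a subsequence $n_j$ with associated $k_j$ and $u_j$, and sets $T_j'$ such that

$$
\mu(T_j')\le r(\delta k_j),\qquad \nu_{u_j}(T_j')\ge3c .
$$

Put $l_j:=\lceil\delta k_j\rceil\le k_j$. After thinning the subsequence, we may assume that $l_1\ge2/c$ and

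$$
r(\delta k_{j+1})\le\tfrac12\min\{r(\delta k_j),\,cu_j\}.
$$

The sets $T_j:=T_j'\setminus\bigcup_{i>j}T_i'$ are disjoint. The part removed from $T_j'$ has mass at most $cu_j$, so $\nu_{u_j}(T_j)\ge2c$. Let $p_j:=\mu(T_j)$.

*The sequence.* Take i.i.d. marks $(j_s,\xi_s,\eta_s)$, $s\in\mathbb Z$. The type $j_s$ equals $j\ge1$ with probability $p_j/(2l_j)$ and equals $0$ otherwise. In particular $\mathrm P(j_s=0)\ge1-c/4$. Given $j_s=j\ge1$, the point $\xi_s$ has law $\mu(\cdot\mid T_j)$. The variable $\eta_s$ is uniform on $[-A,A]$ and independent of $(j_s,\xi_s)$.

A mark of type $j\ge1$ at time $s$ covers the times $s,\dots,s+l_j-1$. Almost surely each time is covered by finitely many marks. Among these, the most recent mark of the largest type wins. If mark $s$ wins at time $i$, set $(X_i,Y_i):=(\xi_s,\eta_s)$.

Let $\pi_j\le p_j/2$ be the probability that a given time has a winner of type $j$. At uncovered times use fresh independent pairs, with $Y_i$ uniform on $[-A,A]$ and $X_i$ drawn independently from the normalisation of the positive measure $\mu-\sum_j\pi_j\mu(\cdot\mid T_j)$. The resulting sequence is stationary, and $X_i$ has law $\mu$.

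*The mixing rate.* Delete all marks at times $s\le0$. The observations from time $t\ge1$ onwards then become independent of the original past. They are unchanged unless a deleted mark covered $t$. Hence, for large $t$,

$$
\alpha(t)\le\sum_{j:\,l_j>t}\frac{p_j}2\le\frac12\sum_{j:\,\delta k_j>t}r(\delta k_j)\le r(t).
$$

So (A) holds.

*Repeated neighbours.* Let $n=n_j$, $k=k_j$, $u=u_j$ and $B:=B^{(1-c)u}$. For $1\le s\le n-k$, let $A_s$ be the event that

1. $j_s=j$ and $\xi_s\in B$;
2. mark $s$ wins at least $l_j/2$ times;
3. at most $(1-c/2)k$ of the sample points not won by mark $s$ lie in $B$.

Since $\mathrm E\mu(T_j\cap B)\ge cu$, the first requirement has probability at least $cu/(2l_j)\ge c/(2n)$. Now condition on $X_*$ and on a mark $s$ that meets it.

A time covered by mark $s$ is lost with probability at most $\sum_{i\ge j}p_i/2$, which tends to zero. So the second requirement fails with probability $o(1)$.

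The count in the third requirement is at most the number of sample points in $B$ after $j_s$ is reset to $0$. That number has conditional mean at most $(1-c)k/\mathrm P(j_s=0)$. By Markov's inequality, the third requirement fails with probability at most

$$
\frac{1-c}{(1-c/4)(1-c/2)}\le1-\frac c4 .
$$

Consequently $\sum_s\mathrm P(A_s)\ge c^2/20$ for large $j$.

On $A_s$, either all observations won by mark $s$ are among the $k$ nearest neighbours, or all these neighbours lie in $B$. In both cases at least $\min(\delta,c)k/2$ neighbours carry the same response $\eta_s$.

*Inconsistency.* The weights are independent of the noise variables, whose scores are independent and centred. Therefore

$$
\mathrm E\,S_n(X_*,0)^2\ge \mathrm E\psi(\eta_0)^2\,\Big(\frac{\min(\delta,c)}{2C_K}\Big)^2\,\frac{c^2}{20}>0 \tag{13}
$$

for $n=n_j$ and large $j$. On the other hand, on the event $|\hat m_n(X_*)|<t$ we have

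$$
|S_n(X_*,0)|\le S_n(X_*,-t)-S_n(X_*,t).
$$

The right-hand side is non-negative and has mean $\Psi(-t)-\Psi(t)$, which tends to zero with $t$. Consistency would thus imply $\mathrm E|S_n(X_*,0)|\to0$. As $|S_n|\le1$, this contradicts (13). □

### Proof of Theorem 3.3

Let $\rho:=\int Q_x\,\mu_0(dx)$. Call a family of sets $(T_u)$ *negligible* if $\rho(T_u)\le u^c$ for some $c>0$ and all small $u$. We first show that

$$
\nu_u(T_u)\to0\quad\text{for every negligible family.} \tag{14}
$$

By Markov's inequality, $Q_x(T_u)\le u^{c/2}$ for most $x$. Then (10) and (7) give $\mu(T_u\cap B_x^u)/u\le u^{c/2+o(1)}$ for most $x$. This ratio never exceeds one, so (14) follows by integration.

Under $\rho$ the coordinates are independent centred normal variables with variances $\lambda_j\tau_j$, where

$$
\tau_j=\frac{v_j^2}{(1+v_j)^2}+\frac1{1+v_j}=\frac{1+v_j+v_j^2}{(1+v_j)^2}=1-\frac{v_j}{(1+v_j)^2}\in[3/4,1).
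$$

Since $\sum_j(1-\tau_j)<\infty$, the measures $\rho$ and $\mu_0$ are equivalent, and

$$
\ell(z):=\log\frac{d\rho}{d\mu_0}(z)=\frac12\sum_j\Big(-\log\tau_j-(1-\tau_j)\frac{z_j^2}{\lambda_j\tau_j}\Big).
$$

By (9), and because $\log(1/u)=\frac{c_a}2(1-a^{-2})N$,

$$
\int\ell\,d\rho=\frac{c_a}2\Big(2-2\cos\frac\pi{3a}-\frac1{a^2}+o(1)\Big)N=(\kappa+o(1))\log\frac1u .
$$

By (8), the sets $\{|\ell-\kappa\log(1/u)|>\varepsilon\log(1/u)\}$ are negligible for every $\varepsilon>0$. Also $\kappa>0$, since $2a\sin(\pi/(6a))$ is strictly increasing for $a\ge1$ and equals one at $a=1$. We may assume $\varepsilon<\kappa$.

Let $T_u:=\{\ell\ge(\kappa-\varepsilon/2)\log(1/u)\}$. Then $\mu_0(T_u)\le u^{\kappa-\varepsilon/2}$, so $\mu(T_u)\le u^{\kappa-\varepsilon}$ for small $u$ by (7). The complements of the $T_u$ are negligible. By (14), $\Lambda_u(u^{\kappa-\varepsilon})\to1$.

Conversely, let $(T_u)$ be any family with $\mu(T_u)\le u^{\kappa+\varepsilon}$. For small $u$ we have $\mu_0(T_u)\le u^{\kappa+2\varepsilon/3}$, and

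$$
\rho(T_u)\le u^{-\kappa-\varepsilon/3}\mu_0(T_u)+\rho\{\ell>(\kappa+\varepsilon/3)\log(1/u)\}.
$$

So the family is negligible. Choosing sets that nearly attain the supremum in (2), we get $\Lambda_u(u^{\kappa+\varepsilon})\to0$.

Finally, Lemma 4.5(a) implies $\Lambda_u(p)\le\mu(E\setminus G_u)+pu^{\vartheta-\varepsilon-1}$. Taking $p=u^{\kappa-\varepsilon}$ shows that $\kappa+\vartheta-1\le2\varepsilon$ for every $\varepsilon>0$. Hence $\vartheta\le1-\kappa$. Positivity of $\vartheta$ is clear from (5). □

### Proof of Theorem 3.4

By Theorem 3.2 we have to decide when (4) holds.

In case (a), $r(\delta k)=u^{b\gamma/(1-\gamma)+o(1)}$ for every $\delta$. By Theorem 3.3, condition (4) holds if $b\gamma/(1-\gamma)>\kappa$ and fails if $b\gamma/(1-\gamma)<\kappa$.

In case (b), $r(\delta k)=u^{c\delta k/\log(1/u)}$. If $k/\log(1/u)\to\infty$, then (4) holds. If this ratio is bounded along a subsequence, then for small $\delta$ we have $r(\delta k)\ge u^{\kappa/2}$ along it, and (4) fails. Since $\log n=\log(1/u)+\log k$, the ratio tends to infinity if and only if $k/\log n$ does. □

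### Proof of Theorem 3.5

(a) The first hypothesis says that $M_n/n\le u^{\kappa+\varepsilon}$. So Theorems 3.2 and 3.3 apply.

The second says that $M_n/n\ge u^{\kappa-\varepsilon}$. By Theorem 3.3 there are sets $T=T_n$ with $\mu(T)\le u^{\kappa-\varepsilon/2}$ and $\nu_u(T)\to1$. By Markov's inequality, with probability tending to one at most $M_n$ sample points lie in $T$. On this event replace their responses by $n$.

By Lemma 4.2, the ball $B^u$ contains $k+o_P(k)$ sample points. The expected number of them outside $T$ is $k\,\nu_u(E\setminus T)=o(k)$. Lemma 4.3(b) gives complete breakdown.

(b) Let $M_n\le ku^{-\vartheta+\varepsilon}$. Apply Lemma 4.5(a), with $\varepsilon/2$, to the at most $2M_n$ points $X_i,X_i'$ with $i\in O$. The count in (6), multiplied by $1_{G_u}(X_*)$, has expectation at most

$$
2M_nu^{\vartheta-\varepsilon/2}\le2ku^{\varepsilon/2}.
$$

So (6) holds and Lemma 4.3(a) applies.

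Now let $M_n\ge ku^{-\vartheta-\varepsilon}$. Take $\delta$ and $\sigma_u$ from Lemma 4.5(b), with $\varepsilon/2$. Replace the first $M_n$ pairs by $(Z_i,n)$, where the $Z_i$ are i.i.d. with law $\sigma_u$ and independent of the data.

For most queries, the number of $Z_i$ in $B^{u^{1+\delta}}$ is binomial with mean at least $ku^{-\varepsilon/2}$. It therefore exceeds $k$ with probability tending to one. The expected number of original points in this ball is at most $ku^\delta=o(k)$. Thus all but $o_P(k)$ of the $k$ nearest neighbours are outliers, and Lemma 4.3(b) applies. □

## 6 Applications and Related Results

### Applications

Condition (G) holds in $L^2[0,1]$ for the following processes; see [17] for the eigenvalues.

| Process | $a$ | Response outliers: $1-\kappa$ | Arbitrary outliers: $\vartheta$ |
|---|---|---|---|
| Fractional Brownian motion, Hurst index $1/4$ | $3/2$ | $0.958$ | $0.412$ |
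| Brownian motion or bridge | $2$ | $\frac43(\sqrt3-1)\approx0.976$ | $\frac{64}{9\pi^2}\approx0.721$ |
| Integrated Brownian motion | $4$ | $0.994$ | $0.947$ |

By Girsanov's theorem, the second row also covers diffusions with a fixed starting point, unit diffusion coefficient and bounded measurable drift.

The exponent $\kappa$ is small in these examples, which is favourable for time series. For $a=2$, every $\gamma\in[0.024,1)$ gives consistency for every $b>1$.

The loss from outlying curves is much larger, and $\vartheta\to0$ as $a\to1$. The harmful curves of Lemma 4.5(b) are not extreme ones. They are smoothed versions of ordinary curves, with a smaller variance in every coordinate.

The choice of semi-metric matters as well. Comparing integrated Brownian paths by their first derivatives changes $a$ from $4$ to $2$, and so lowers $\vartheta$ from $0.947$ to $0.721$.

Theorem 3.3 and the Cauchy–Schwarz inequality also give $\int f_u^2\,d\mu\ge u^{-\kappa+o(1)}$. So no law satisfying (G) meets the $L^2$ condition of [13].

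### Related Results

The vanishing breakdown point comes from overlapping neighbourhoods and can be avoided. We illustrate this with a robust version of the prototype rule of Györfi and Weiss [14].

Let $z_1,\dots,z_J\in E$, with $J=J_n$, be chosen independently of the data and the query. Let $z(x)$ be the prototype nearest to $x$, with ties broken by index, and let $C_1,\dots,C_J$ be the corresponding cells. Define $\tilde m_n(x)$ as in (1), with equal weights on the observations in the cell of $x$. Put $\tilde m_n(x):=0$ if that cell is empty. The outliers may depend on the prototypes but cannot alter them.

**Proposition 6.1.** *Assume (K), (M) and (A), that $J=o(n)$, and that $d(X_*,z(X_*))\to0$ in probability. Then $\tilde m_n$ withstands any $M_n=o(n)$ arbitrary outliers. Moreover, for every contamination by $M_n$ outliers and every $t>0$,*

$$
\mathrm P(|\tilde m_n(X_*)|>t)\le\frac{2M_n}n+C'\sqrt{\frac Jn}+\mathrm E\big[1-\psi(t-|Y_1|)\big],
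$$

*where $C'$ depends only on $\sum_s\alpha(s)$. In particular, complete breakdown requires $\liminf M_n/n\ge1/2$.*

*Proof.* Condition on the prototypes and let $|\varphi|\le1$. The vectors $(1_{C_j}(X_i)\varphi(Y_i))_{j\le J}$ have Euclidean norm at most one, and the mixing coefficients are summable. Lemma 4.1 and the Cauchy–Schwarz inequality give

$$
\mathrm E\sum_{j=1}^J\Big|\frac1n\sum_{i=1}^n1_{C_j}(X_i')\varphi(Y_i')-\mathrm E\big[1_{C_j}(X_1)\varphi(Y_1)\big]\Big|\le C'\sqrt{\frac Jn}+\frac{2M_n}n, \tag{15}
$$

because each outlier changes the outer sum by at most $2/n$.

For $x\in C_j$ with $\mu(C_j)>0$, put

$$
\tilde S(x,t):=\frac1{n\mu(C_j)}\sum_{i=1}^n1_{C_j}(X_i')\psi(Y_i'-t).
$$

By (15), for $t\in I$,

$$
\mathrm E|\tilde S(X_*,t)-\Psi(X_*,t)|\le C'\sqrt{\frac Jn}+\frac{2M_n}n+2\,\mathrm E|\Psi(X_*,t)-\Psi(z(X_*),t)| .
$$

If $M_n=o(n)$, the right-hand side tends to zero. The sign argument in the proof of Lemma 4.3(a) then gives the first claim.

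For the second claim take $\varphi(y):=\psi(t-|y|)$. If the sum of $\varphi(Y_i')$ over a cell is positive, then $|\tilde m_n|\le t$ on that cell. The remaining cells have total mass at most

$$
\sum_{j=1}^J\Big|\frac1n\sum_{i=1}^n1_{C_j}(X_i')\varphi(Y_i')-\mu(C_j)\Big|,
$$

and (15) yields the stated bound. Its last term tends to zero as $t\to\infty$. □

The hypothesis on the prototypes holds for the first $J_n\to\infty$ terms of any dense sequence. It also holds for $J_n\to\infty$ independent, uncontaminated curves from $\mu$. In the latter case, with $J=\lceil n/k\rceil$, the ball around the query that reaches its nearest prototype has expected mass $1/(J+1)\sim k/n$, the same scale as the ball $B^{k/n}$ used by the k-NN estimate.
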